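\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}

\title[Mean field games with vanishing potential]
{A short proof of convergence for one-dimensional stationary mean field games with vanishing potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorems of Cai, Qi, Tan and Su on one-dimensional stationary first-order mean field games with prescribed current and potential $\epsilon V$. For small $\epsilon$ there is a unique regular solution, and it tends to the uniform state. The coupling is either strictly increasing, or strictly decreasing under their convexity and growth hypotheses with $V$ having a single maximum. The proof rests on the fact that the range of a periodic function with no upward jumps is an interval. The rates $O(\epsilon)$ and, in the critical case, $O(\sqrt\epsilon)$ are obtained under a nondegeneracy condition at density $1$. This condition is implicit in the original proofs, and we show that it is necessary when $V$ is not constant.
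\end{abstract}

\maketitle

\noindent{\bf Keywords:} mean field games, regular solutions, vanishing potential, intermediate value property.

\noindent{\bf Mathematics Subject Classification numbers:} 91A16, 49N80.

\section{Introduction}

Mean field games, which go back to Lasry and Lions \cite{LL07} and to Huang, Malham\'e and Caines \cite{HMC06}, model the equilibria of a large population of interchangeable agents. We study the stationary first-order system on $\T=\R/\mathbb Z$ in the current formulation of Gomes, Nurbekyan and Prazeres \cite{GNP18}:
\begin{equation*}
\left\{
\begin{array}{rcl}
\frac12(u_x+p)^2+\epsilon V(x)&=&g(m)+\bar H,\\[2pt]
m\,(u_x+p)&=&j.
\end{array}
\right.\leqno{(E)_{\epsilon,j}}
\end{equation*}
The data are $j\in\R$, $\epsilon>0$ and smooth functions $V:\T\to\R$ and $g:(0,\infty)\to\R$, with $g$ strictly monotone. The unknowns are $u$, $m$ and the constants $\bar H$, $p$. We normalize $u(0)=0$, identify densities that agree almost everywhere, and omit $p$ from the notation. We read $g(0)$ as $g(0^+)$; if this limit is infinite, the first equation requires $m>0$ a.e.

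Following \cite{GNP18,CQTS18}, we call $(u,m,\bar H)$ a \emph{regular solution} if
\begin{itemize}
\item[(i)] $u$ is a Lipschitz viscosity solution of the first equation;
\item[(ii)] $u_x$ has one-sided limits at every point, and $u_x(x^-)\ge u_x(x^+)$;
\item[(iii)] $m\ge0$ and $\int_\T m=1$;
\item[(iv)] the second equation holds a.e.
\end{itemize}
As in the existence and uniqueness arguments of both papers, (i) is understood to include that the first equation holds a.e. This is automatic if the viscosity inequalities are read pointwise, and also if they are read with semicontinuous envelopes and $m$ is a.e.\ continuous. The solutions we construct satisfy both readings.

Put
\[
h(s):=\frac{j^2}{2s^2}-g(s),\qquad s>0.
\]
At $\epsilon=0$ the system has the uniform solution $(0,1,h(1))$. Cai, Qi, Tan and Su \cite{CQTS18} studied the convergence to this solution. We prove their two theorems in the following form, where $\|\cdot\|$ is the $L^\infty$ norm and $C$ does not depend on $\epsilon$.

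\begin{theorem}\label{thm1}
Let $g$ be strictly increasing. Then $(E)_{\epsilon,j}$ has a unique regular solution $(u_\epsilon,m_\epsilon,\bar H_\epsilon)$, for every $\epsilon>0$ if $j\ne0$ and for all small $\epsilon$ if $j=0$. As $\epsilon\to0^+$,
\begin{equation}\label{conv}
\|u_\epsilon\|\to0,\qquad \|m_\epsilon-1\|\to0,\qquad |\bar H_\epsilon-h(1)|\le\|V\|\,\epsilon .
\end{equation}
If $j\neq0$ or $g'(1)\ne0$, then $\|m_\epsilon-1\|+\|u_\epsilon\|\le C\epsilon$ for small $\epsilon$.
\end{theorem}

\begin{theorem}\label{thm2}
Let $g$ be strictly decreasing, and let $0$ be the only maximum point of $V$. If $j\ne0$, assume that $h$ is strictly convex and tends to $+\infty$ at $0^+$ and at $+\infty$, and let $m^*$ be its minimum point. If $j=0$, assume that $h=-g$ is convex. Then for small $\epsilon$ the system $(E)_{\epsilon,j}$ has a unique regular solution, and \eqref{conv} holds. Moreover, for small $\epsilon$:
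\begin{itemize}
\item[(a1)] if $j\ne0$ and $m^*\ne1$, then $\|m_\epsilon-1\|+\|u_\epsilon\|\le C\epsilon$;
\item[(a2)] if $j\ne0$, $m^*=1$ and $h''(1)\neq0$, then $\|m_\epsilon-1\|+\|u_\epsilon\|\le C\sqrt\epsilon$;
\item[(b)] if $j=0$, then $\|m_\epsilon-1\|\le C\epsilon$ and $u_\epsilon=0$.
\end{itemize}
\end{theorem}

\begin{Remark}\label{rem1}
Three conditions above are absent from the statements printed in \cite{CQTS18}: the smallness of $\epsilon$ and the condition $g'(1)\ne0$ in Theorem~\ref{thm1} when $j=0$, and the condition $h''(1)\neq0$ in (a2). All three are used in the proofs there (Proposition~2 and Lemmas~5 and~7), and the statements are false without them; see Section~\ref{necessity}. Also, the condition $m^*\neq0$ printed in (a1) is a misprint for $m^*\ne1$.
\end{Remark}

The proof in \cite{CQTS18} first constructs the solutions, case by case. For increasing $g$ and $j\ne0$ it quotes \cite{GNP18}. For decreasing $g$ and $j\neq0$ it compares the masses of the two global branches of $h^{-1}$ at a critical value of $\bar H$, and for $j=0$ it uses another critical value and Jensen's inequality. Convergence is then deduced, mostly from the implicit function theorem, and the rates require three more lemmas.

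We begin instead with an arbitrary regular solution. By (ii) and periodicity, the values of $u_x+p$ fill an interval. For small $\epsilon$ this forces $m$ to stay near $1$ and to satisfy
\[
h(m(x))-h(1)=\epsilon\,\big(V(x_0)-V(x)\big)
\]
for some point $x_0$. Convergence and all the rates can be read off this identity. It also reduces existence and uniqueness to choosing one real parameter so that the mass is $1$. Only the shape of $h$ near $1$ matters, and densities that jump between branches of $h^{-1}$ need no separate exclusion when $m^*\ne1$.

Several ingredients come from earlier work. The formulas for the solutions, including the one with a jump, are those of \cite[Propositions 3.1 and 5.1]{GNP18}. Jumps of the wrong sign are used in \cite[Propositions 5.1 and 5.3]{GNP18} to rule out certain values of $\bar H$. A point where $m=1$ is used in \cite[Proposition 2, Lemmas 5 and 6]{CQTS18} for densities already known to be continuous. Lemma~\ref{ivt} is a classical one-sided intermediate value theorem; compare \cite{Tar55,MR94}. Our contribution is to apply it at the outset to every regular solution. No result of these papers is assumed.

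Section~\ref{small} proves the identity. Sections~\ref{inc} and~\ref{dec} prove existence and uniqueness for increasing and decreasing $g$. Section~\ref{rate} gives the convergence and its rate.

\section{Regular solutions with small potential}\label{small}

Replacing $u(x),m(x),V(x),p,j$ by $u(-x),m(-x),V(-x),-p,-j$ preserves (i)--(iv), so we assume $j\ge0$ from now on. Given a regular solution, let
\[
v(x):=u_x(x^+)+p .
\]
Then $v=u_x+p$ a.e. By (ii), $v$ satisfies the hypotheses of the next lemma.

\begin{lemma}\label{ivt}
Let $v:\R\to\R$ be right-continuous, with left limits $v(x^-)\ge v(x)$. If $a<b$ and $v(a)\le c\le v(b)$, then $v$ takes the value $c$ on $[a,b]$. If $v$ is also periodic, its range is an interval.
\end{lemma}

\begin{proof}
Let $x=\inf\{y\in[a,b]:v(y)\ge c\}$. Right-continuity gives $v(x)\ge c$. If $x=a$, then $v(x)\le c$ by assumption; otherwise $v(x)\le v(x^-)\le c$. For periodic $v$, any two values occur in either order.
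\end{proof}

For $0<\delta\le\frac12$, put
\[
I=[1-\delta,1+\delta],\qquad \kappa=\min_\pm|h(1\pm\delta)-h(1)|,\qquad \omega=\max V-\min V .
\]
The only smallness condition we need is
\begin{equation}\label{S}
\epsilon\,\omega<\kappa .
\end{equation}

\begin{prop}\label{key}
Assume \eqref{S}. For every regular solution there is $x_0\in\T$ such that $\bar H=h(1)+\epsilon V(x_0)$ and, for a.e.\ $x$,
\begin{equation}\label{id}
m(x)\in I,\qquad h(m(x))-h(1)=\epsilon\,\big(V(x_0)-V(x)\big).
\end{equation}
If $j>0$, the representative $m=j/v$ satisfies \eqref{id} at every $x$.
\end{prop}

\begin{proof}
\emph{Case $j>0$.} Almost everywhere we have $v>0$, $m=j/v$ and
\[
h(j/v)=\bar H-\epsilon V.
\]
By right-continuity, this equation holds at every point where $v>0$. Since $\int_\T m=1$, we can have neither $v>j$ everywhere nor $v<j$ everywhere. So the interval $v(\T)$ contains $j$, say $v(x_0)=j$, and then $\bar H=h(1)+\epsilon V(x_0)$. Hence $|h(j/v)-h(1)|\le\epsilon\omega<\kappa$ wherever $v>0$. The interval $v(\T)$ therefore contains neither $j/(1+\delta)$ nor $j/(1-\delta)$, so it lies between them.

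\emph{Case $j=0$.} Choose $x_1$ at which both equations hold and $m(x_1)\ge1$. Then $v(x_1)=0$. At almost every $x$ with $v(x)\ne0$ we have $m(x)=0$, and subtracting the first equation at $x_1$ from the one at $x$ gives
\[
\tfrac12v(x)^2=\big|g(0)-g(m(x_1))+\epsilon(V(x_1)-V(x))\big|\ge\kappa-\epsilon\omega>0,
\]
because $g$ is monotone. By right-continuity, the lower bound holds wherever $v\ne0$. Thus $0$ is an isolated point of the interval $v(\T)$, and $v\equiv0$.

Now $h(m)=\bar H-\epsilon V$ a.e., and $h=-g$ is monotone. Each of $m\ge1$ and $m\le1$ holds on a set of positive measure, so the continuous function $\bar H-\epsilon V$ equals $h(1)$ at some $x_0$. Then $|h(m)-h(1)|\le\epsilon\omega<\kappa$ a.e., and monotonicity gives $m\in I$.
\end{proof}

A positive density determines the remaining unknowns, through the second equation and periodicity:
\begin{equation}\label{up}
p=\int_\T\frac{j}{m}\,dy,\qquad u(x)=\int_0^x\Big(\frac{j}{m}-p\Big)dy .
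\end{equation}
The converse is as follows.

\begin{lemma}\label{build}
Let $m>0$ have mass $1$ and satisfy $h(m)=\bar H-\epsilon V$ on $\T$. Suppose that $m$ is continuous, or that $j>0$ and $m$ has a single discontinuity $d$, with $m(d^-)=m(d)<m(d^+)<\infty$. Then \eqref{up} defines a regular solution.
\end{lemma}

\begin{proof}
Away from $d$, the function $u$ is $C^1$ and the equations hold classically. At $d$ the derivative $u_x$ jumps down, so (ii) holds and no test function touches $u$ from below. If $\varphi$ touches $u$ from above at $d$, then $0<j/m(d^+)\le\varphi'(d)+p\le j/m(d)$. Hence
\[
\tfrac12(\varphi'(d)+p)^2+\epsilon V(d)-g(m(d))\le h(m(d))+\epsilon V(d)=\bar H .
\]
These pointwise viscosity inequalities imply those for the envelopes.
\end{proof}

\section{Increasing mean field games}\label{inc}

If $g$ is strictly increasing, then $h$ is strictly decreasing. The next lemma therefore gives existence and uniqueness for small $\epsilon$ and every $j$. It will also serve for decreasing $g$.

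\begin{lemma}\label{mono}
If $h$ is strictly monotone on $I$ and \eqref{S} holds, there is exactly one regular solution.
\end{lemma}

\begin{proof}
For $t\in[\min V,\max V]$, condition \eqref{S} allows us to define
\[
m_t:=(h|_I)^{-1}\big(h(1)+\epsilon(t-V)\big).
\]
By Proposition~\ref{key} and Lemma~\ref{build}, the regular solutions correspond exactly to the values of $t$ with $\int_\T m_t=1$. This integral is continuous and strictly monotone in $t$. At one endpoint $m_t\le1$ everywhere, and at the other $m_t\ge1$ everywhere. So there is exactly one such $t$.
\end{proof}

When $j\neq0$, Theorem~\ref{thm1} also covers large $\epsilon$. The following lemma is needed only for that purpose.

\begin{lemma}\label{global}
If $g$ is strictly increasing and $j>0$, there is exactly one regular solution for every $\epsilon>0$.
\end{lemma}

\begin{proof}
The function $h$ decreases from $+\infty$ to $L=-g(+\infty)\ge-\infty$. Every solution has $m=h^{-1}(\bar H-\epsilon V)$ a.e., and $\bar H\ge H_*:=L+\epsilon\max V$. On $(H_*,\infty)$ the mass $M(\bar H)=\int_\T h^{-1}(\bar H-\epsilon V)$ is continuous and strictly decreasing, and it tends to $0$ at $+\infty$. By Lemma~\ref{build}, it suffices to show that $M\to\infty$ as $\bar H\downarrow H_*$, which also excludes $\bar H=H_*$.

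This is clear if $L=-\infty$. Otherwise $h(s)\ge L+j^2/(2s^2)$, while $\max V-V(\bar x+y)\le Ky^2$ for a maximum point $\bar x$ and some $K>0$. Hence
\[
M(\bar H)\ge\int_0^1\frac{j\,dy}{\sqrt{2(\bar H-H_*+\epsilon Ky^2)}}\longrightarrow\infty.\qedhere
\]
\end{proof}

\section{Decreasing mean field games}\label{dec}

Assume the hypotheses of Theorem~\ref{thm2}. If $j=0$, or if $j>0$ and $m^*\ne1$, then $h$ is strictly monotone on $I$ for small $\delta$, and Lemma~\ref{mono} applies. One case remains.

\begin{lemma}\label{fold}
If $j>0$, $m^*=1$ and \eqref{S} holds, there is exactly one regular solution.
\end{lemma}

\begin{proof}
By \eqref{S}, the equation $h(s)=h(1)+\epsilon(V(0)-V(x))$ has roots $m^-(x)\le1\le m^+(x)$ in $I$. They are continuous on $\T$ and equal $1$ exactly at $x=0$. For $d\in[0,1]$, let
\[
m_d=m^-\ \text{ on }[0,d],\qquad m_d=m^+\ \text{ on }(d,1).
\]
The mass of $m_d$ is continuous and strictly decreasing in $d$. It is greater than $1$ at $d=0$ and less than $1$ at $d=1$. So it equals $1$ for exactly one $d$, and Lemma~\ref{build} gives a regular solution.

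Conversely, take any regular solution, with $m=j/v$. Since $h\ge h(1)$, evaluating \eqref{id} at $x=0$ gives $V(x_0)\ge V(0)$, so $x_0=0$. Hence $m(x)\in\{m^-(x),m^+(x)\}$ for all $x$, and $v\ne j$ on $(0,1)$. By Lemma~\ref{ivt}, there are no $a<b$ in $(0,1)$ with $v(a)<j<v(b)$, that is, with $m(a)>1>m(b)$. So $m=m_d$ a.e.\ for some $d$, and the mass fixes $d$.
\end{proof}

\section{The convergence rate}\label{rate}

\subsection{End of the proof of Theorems~\ref{thm1} and~\ref{thm2}}
In both theorems $h$ is strictly monotone on each side of $1$, near $1$. So for every small $\delta$ we have $\kappa>0$, and \eqref{S} holds once $\epsilon$ is small. Proposition~\ref{key} then gives $\|m_\epsilon-1\|\le\delta$ and $|\bar H_\epsilon-h(1)|\le\|V\|\epsilon$. Since $m_\epsilon\ge\frac12$, we have $|j/m_\epsilon-j|\le2j\|m_\epsilon-1\|$, and \eqref{up} yields
\begin{equation}\label{ubound}
\|u_\epsilon\|\le\|(u_\epsilon)_x\|\le4j\,\|m_\epsilon-1\| .
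\end{equation}
This proves \eqref{conv}, and shows that $u_\epsilon=0$ when $j=0$.

Suppose that the first nonzero derivative of $h$ at $1$ has order $k\geq1$. By Taylor's formula, $|h(s)-h(1)|\ge c|s-1|^k$ on $I$ for some $c,\delta>0$. Then \eqref{id} gives
\begin{equation}\label{mbound}
\|m_\epsilon-1\|\le(\omega\epsilon/c)^{1/k}
\end{equation}
for small $\epsilon$. It remains to identify $k$.
\begin{itemize}
\item In Theorem~\ref{thm1}, $h'(1)=-j^2-g'(1)<0$ if $j\ne0$ or $g'(1)\ne0$, so $k=1$.
\item In cases (a1) and (b), $h$ is convex and $1$ is not a minimum point, so $k=1$.
\item In case (a2), $k=2$.
\end{itemize}
All the stated rates now follow from \eqref{ubound} and \eqref{mbound}.\qed

\subsection{The conditions in Remark~\ref{rem1} are necessary}\label{necessity}
Let $V$ be nonconstant. By \eqref{id}, $\|h(m_\epsilon)-h(1)\|\ge\epsilon\omega/2$ for small $\epsilon$. If the first $k$ derivatives of $h$ vanish at $1$, then $|h(s)-h(1)|\le C|s-1|^{k+1}$ on $I$, and so
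\[
\|m_\epsilon-1\|\ge c\,\epsilon^{1/(k+1)}\qquad\text{for some }c>0.
\]
Thus the rate $O(\epsilon)$ fails whenever $j=0$ and $g'(1)=0$, for instance for $g(s)=(s-1)^3$.

Likewise, the rate $O(\sqrt\epsilon)$ fails whenever $m^*=1$ and $h''(1)=0$. For an example take $j=1$, $h(s)=(s-1)^4/s$ and $g(s)=1/(2s^2)-h(s)$. Then
\[
h''(s)=\frac{2(s-1)^2(3s^2+2s+1)}{s^3},\qquad
g'(s)=-\frac{1+s(s-1)^3(3s+1)}{s^3}.
\]
So $h$ is strictly convex, and $g'<0$ because $s(1-s)\le\frac14$ and $3s+1<4$ on $(0,1)$. All the other hypotheses of Theorem~\ref{thm2} on $g$ and $h$ hold.

Finally, take $j=0$, $g(s)=-e^{-s}$ and $V(x)=\cos2\pi x$. A solution satisfies $\bar H-\epsilon V=\frac12v^2+e^{-m}>0$ a.e., so $\bar H\ge\epsilon$. Since $v=0$ a.e.\ where $m>0$,
\[
m(x)\le\log^+\frac1{\epsilon(1-\cos2\pi x)}\qquad\text{a.e.}
\]
The integral of the right side tends to $0$ as $\epsilon\to\infty$, so there is no solution for large $\epsilon$. Uniqueness can also fail for large $\epsilon$ when $j=0$; see \cite[Section 3.2]{GNP18}.

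\end{document}
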